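# SIZE-FREE AVERAGING AND THE CRITICAL STEP SIZE FOR CONSENSUS OVER MARKOVIAN NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small the step sizes of a consensus algorithm must be for a Markovian directed network of arbitrary size to behave like its time average. The switching chain is finite and irreducible, each agent has total link weight at most one, and the steps $a_t\le 1/2$ are nonincreasing. For initial states in $[-1,1]$, the mean square distance between the switched and averaged noiseless iterations is, at every agent and time, at most an absolute constant times $Ka_0+K^2\sum_t a_t^3$. Here $K$ measures the length of link outages. Summability of $a_t^3$ is necessary and sufficient for asymptotic averaging that is uniform over networks. A second series gives the exact criterion in matrix norm. Both criteria have critical exponent $1/3$. If the averaged network has mixing time $T$, steps below a small multiple of $1/(K\sqrt T)$ give consensus at the averaged rate, while larger constant steps can be exponentially slower. For networks balanced only on average, with mean link weights bounded below, bounded $K$, and uncorrelated noise, the optimal worst-case time for stochastic approximation with a common deterministic step size to compute the average of $n$ values with mean square error $\varepsilon$ is of order $n^3\varepsilon^{-1}\log^2(1/\varepsilon)$.

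**Key words.** averaging principle, backward product, consensus, Markovian switch, mixing time, stochastic approximation

**AMS subject classifications.** 93E15, 60J10, 62L20, 68W15

## 1. Introduction.

Agents that exchange noisy measurements can reach agreement by giving each measurement a small and decreasing weight [10, 15]. When a Markov chain $\{\theta_t\}$ selects the active links, this leads to the algorithm

$$X_{t+1}=(I+a_tB_{\theta_t})X_t+a_tD_{\theta_t}W_t,\qquad t\ge0. \tag{1.1}$$

Huang, Li, and Zhang [11] proved that (1.1) reaches mean square consensus without any balance condition on the weights. They assume an ergodic chain, a spanning tree in the union graph, $\sum a_t=\infty$, and $\sum a_t^2<\infty$. For $a_t=t^{-\gamma}$ with $1/2<\gamma<1$, they obtain the mean square rate $O(t^{1-2\gamma})$ for the backward products. Their constants come from a linear system of dimension $Nn^2$, where $n$ is the number of agents and $N$ the number of modes. They close by proposing stochastic averaging as a route to further results.

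The reason to expect consensus is that, for small steps, the switched network should act like its stationary average $\bar B$. For a fixed network this is the classical averaging principle [5, 16]. A designer, however, needs to know how small the steps must be when the network is large. General finite-time theory for linear stochastic approximation, such as [22], asks for steps below a multiple of the decay rate of the averaged system, which is of order $n^{-2}$ on a path. Explicit bounds specific to consensus are available for doubly stochastic updates [19], fixed reversible networks [12], and balanced or conditionally balanced graphs [6, 17]. Directed links that fail in bursts generally violate these hypotheses, even when $\bar B$ is symmetric. The recent rate bound for Markovian push-sum in [7] needs no balance, but it is again expressed through a second moment matrix of dimension $Nn^2$.

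In this paper we prove an averaging principle whose constants depend on neither the number of agents, the graph, nor the time horizon. For nonincreasing steps and normalized weights, we find the exact conditions under which it holds. The states follow the averaged iteration, uniformly over networks, precisely when $\sum a_t^3<\infty$. The backward products do so in matrix norm precisely when $\sum a_t^2(1+a_0+\dots+a_{t-1})^{-1/2}<\infty$. For $a_t\asymp t^{-\gamma}$, both conditions read $\gamma>1/3$.

The cube has a simple origin. Correlation in time creates an error of order $a_t^2$ per step. This error multiplies only differences between neighboring states, and the squares of these differences are summable against $a_t$ on every network. The Cauchy–Schwarz inequality then leaves $\sum a_t^3$.

As a consequence, the largest step size that is safe for all networks of mixing time $T$ is of order $T^{-1/2}$. Beyond it, short outages can turn a network whose average is an undirected path into one that needs exponential time. On networks balanced only on average, with bounded outage length, mean weights bounded below, and uncorrelated noise, the safe steps compute the average in $O(n^3)$ iterations at fixed accuracy. No choice of steps improves this order for (1.1), even on a fixed undirected path.

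Several ingredients are taken from earlier work. The Poisson equation is the standard device for Markovian noise [5, 16]. Quadratic functions weighted by an absolute probability sequence were used by Touri and Nedić [23], and section 7 uses Nash's method [18]. Exponential slowdown under deterministic switching appears in [3, 21], and the drift in our example is a ratchet effect of Parrondo type [8]. Our example locates the step size at which this effect begins. The matrix norm estimate represents a backward product by a random subsequence of the switching signal. Such subsequences are studied in [13, 14] for independent letters; [14] treats them as a directed polymer and computes an annealed free energy. Our scaling corresponds to the intermediate disorder regime of [1]. Norm estimates for products of independent matrices are given in [9], with a dimension factor, and for permuted products in Banach algebras on a fixed horizon in [2].

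Some notation is used throughout. We write $|\cdot|$ for the Euclidean norm, $e_i$ for a coordinate vector, and $[X]_i$ for the $i$th component of $X$. For a matrix $M$,

$$\|M\|_\infty=\max_i\sum_k|M(i,k)|,\qquad \delta(M)=\tfrac12\max_{i,j}\sum_k|M(i,k)-M(j,k)|.$$

Inequalities between vectors are componentwise. Superscripts on states are agent indices. The positive constants $c,C$ may change from line to line, and are absolute unless stated otherwise.

Section 2 describes the model and section 3 states the main results. Sections 4 and 5 prove the two averaging estimates. Section 6 treats the convergence rate, and section 7 applies the results to noisy average consensus. Section 8 contains concluding remarks.

## 2. The switching model and its average.

**2.1. Preliminaries.** A *generator* is a square matrix with nonnegative off-diagonal entries and zero row sums. Its digraph has an edge from $j$ to $i$ when its $(i,j)$th entry is positive. It is *balanced* if its column sums also vanish.

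A *network* consists of $n\times n$ generators $B_1,\dots,B_N$ and a Markov chain $\{\theta_t\}$ on $\{1,\dots,N\}$. The chain has transition matrix $(p_{lm})$ and an arbitrary initial distribution. The standing assumptions are as follows.

(A1) The steps are deterministic, and $1/2\ge a_0\ge a_1\ge\dots>0$.

(A2) The chain is irreducible, and $|B_l(i,i)|\le1$ for all $l,i$.

Periodic chains are allowed. Let $\pi$ be the stationary distribution and $\bar B=\sum_l\pi_lB_l$. For $t\ge s$ define

$$\Psi_{t,s}=(I+a_{t-1}B_{\theta_{t-1}})\cdots(I+a_sB_{\theta_s}),\qquad \bar\Psi_{t,s}=\prod_{r=s}^{t-1}(I+a_r\bar B),\qquad \tau_{t,s}=\sum_{r=s}^{t-1}a_r,$$

and write $\tau_t=\tau_{t,0}$.

**2.2. The burst length.** The memory of the network is measured link by link.

DEFINITION 2.1. *The network has burst length $K\ge1$ if there are generators $H_1,\dots,H_N$ such that*

$$H_l-\sum_mp_{lm}H_m=B_l-\bar B,\qquad 0\le H_l(i,j)\le K\bar B(i,j)\quad(i\ne j). \tag{2.1}$$

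PROPOSITION 2.2. *Assume* (A2).

(i) *Let $t_{lm}$ be the mean time to reach $m$ from $l$, with $t_{mm}=0$. Then $K=\max\{1,\max_{l,m}t_{lm}\}$ is a burst length, whatever $n$ and $B_1,\dots,B_N$ are.*

(ii) *Suppose each link weight is constant or has the form $b\chi(\theta_t)$ with $\chi\in\{0,1\}$. Suppose that, given $\theta_t$, a failed link recovers with probability $p>0$ and a working link fails with probability $q$, where $b,p,q$ depend only on the link. Then the largest mean outage duration $1/p$ is a burst length.*

*Proof.* For (i), take $H_l=\sum_m\pi_m(K-t_{lm})B_m$ and use $t_{lm}-\sum_kp_{lk}t_{km}=1-1_{\{l=m\}}/\pi_m$. For (ii), a switching link has mean weight $bp/(p+q)$. Give it the entry $b\chi(l)/(p+q)$ in $H_l$, and give constant links the entry zero. ∎

Part (ii) covers independent on-off links, for which $N$ is exponential in the number of links.

## 3. Size-free averaging and stochastic approximation.

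Define

$$\eta_{t,s}=Ka_s+K^2\sum_{r=s}^{t-1}a_r^3,\qquad \zeta_{t,s}=\sum_{r=s}^{t-1}\frac{a_r^2}{\sqrt{1+\tau_{r,s}}}.$$

THEOREM 3.1. *Assume* (A1)–(A2), *and let $K$ be a burst length. There is an absolute constant $C$ such that, for all $t\ge s$ and $X\in[-1,1]^n$,*

$$\max_iE\big|[(\Psi_{t,s}-\bar\Psi_{t,s})X]_i\big|^2\le C\eta_{t,s}. \tag{3.1}$$

For a given chain, let $\Gamma_{t,s}$ be the supremum of the left-hand side of (3.1) over all $n$, all generators satisfying (A2), and all $X\in[-1,1]^n$. We can also take the supremum after the switching path is known. Set

$$\Delta_{t,s}=\sup_{n,\,B_1,\dots,B_N}\|\Psi_{t,s}-\bar\Psi_{t,s}\|_\infty,$$

again subject to (A2). When $\Delta_{t,s}$ is small, a single switching path is good for all networks, agents, and initial states at once.

THEOREM 3.2. *Under* (A1)–(A2), *$E\Delta_{t,s}^2\le C\zeta_{t,s}$ for all $t\ge s$, where $C$ depends only on $(p_{lm})$.*

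The next theorem shows that neither series can be replaced by a weaker condition.

THEOREM 3.3. *Assume* (A1).

(i) *$\lim_{s\to\infty}\sup_{t\ge s}\Gamma_{t,s}=0$ for every finite irreducible chain if and only if $\sum_ta_t^3<\infty$.*

(ii) *$\lim_{s\to\infty}\sup_{t\ge s}E\Delta_{t,s}^2=0$ for every finite irreducible chain if and only if $\sum_ta_t^2/\sqrt{1+\tau_t}<\infty$.*

*If either series diverges, there is an ergodic two-state chain for which the corresponding error tends to its largest possible value $4$ as $t\to\infty$, for every $s$.*

Theorems 3.1 and 3.2 are proved in sections 4 and 5. The proof of Theorem 3.3 is in Appendix B.

*Remark* 1. The two criteria differ. If $a_t=t^{-1/3}(\log t)^{-\beta}$ for large $t$, then (i) requires $\beta>1/3$ and (ii) requires $\beta>2/3$.

**3.1. Stochastic approximation.** For the algorithm (1.1), write $X_t=(x_t^1,\dots,x_t^n)^\top$ and assume the following.

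(A3) The digraph of $\bar B$, which is the union graph, contains a spanning tree.

(A4) $X_0\in[-1,1]^n$ is deterministic. The $W_t$ are independent, centered, and independent of $\{\theta_t\}$. The constant matrices $D_l$ satisfy $E|[D_lW_t]_i|^2\le\sigma^2$ for all $l,t,i$.

Under (A3), the averaged network has a finite mixing time

$$T=\min\{u\ge1:\ \delta(e^{u\bar B})\le1/8\}.$$

THEOREM 3.4. *There are absolute constants $c,C$ with the following property. Assume* (A1)–(A4), *$\sum a_t=\infty$, and $Ka_0\sqrt T\le c$. If $\sigma=0$ or $\sum a_t^2<\infty$, there is a random variable $x^*$ such that*

$$\max_iE|x_t^i-x^*|^2\le C\Big(2^{-\tau_t/T}+\sum_{s<t}\sigma^2a_s^2\,2^{-\tau_{t,s}/T}+\sum_{s\ge t}\sigma^2a_s^2\Big).$$

The restriction on $Ka_0\sqrt T$ is sharp up to the constant.

THEOREM 3.5. *There are absolute constants $c,C$ with the following property. Let $K\ge4$, $a_t\equiv a\in(0,1/K]$, and $\sigma=0$. In each case below there are a two-mode ergodic network of burst length $K$ satisfying* (A2)–(A3), *an initial state in $[-1,1]^n$, and agents $i,j$ such that $E(x_t^i-x_t^j)\ge1$ throughout the stated range of $t$.*

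(i) *For any $T_0$ with $Ka\sqrt{T_0}\ge C$, one can have $T\le T_0$ and the range $t\le a^{-1}T_0\exp(cK^2a^2T_0)$.*

(ii) *For any odd $n\ge C/(Ka)$, one can have $\bar B$ equal to the undirected path on $n$ agents with weights $1/4$, and the range $t\le a^{-1}n^2\exp(cKan)$.*

Both theorems are proved in section 6.

*Remark* 2. Suppose (A1)–(A3) hold, $a_t\to0$, and $\sum a_t=\infty$. Theorem 3.4 then applies with $\sigma=0$ from a late enough starting time. The maximum and minimum of each column of $\Psi_{t,s}$ are monotone in $t$, so the backward products converge almost surely to matrices with identical rows. For $a_t\asymp t^{-\gamma}$ with $0<\gamma<1$, the mean square error decays exponentially in $t^{1-\gamma}$, in place of the polynomial rate of [11]. The convergence theorem of [11], unlike ours, allows nonmonotone steps.

## 4. The energy estimate.

Assume (A1)–(A2) in this section. Let $\{\mathcal F_t\}$ be any filtration with respect to which $\{\theta_t\}$ is Markov. For a random real array $\ell=(\ell(j,k))_{j\ne k}$ and a matrix $G$, put

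$$G\cdot\ell=\sum_{j\ne k}G(j,k)\ell(j,k),\qquad [\![\ell]\!]=E\sum_{j\ne k}\bar B(j,k)|\ell(j,k)|.$$

LEMMA 4.1. *If $\ell_r$ is integrable and $\mathcal F_r$-measurable for $s\le r<u$, then*

$$\Big|\sum_{r=s}^{u-1}a_rE\,(B_{\theta_r}-\bar B)\cdot\ell_r\Big|\le2Ka_s\max_r[\![\ell_r]\!]+K\sum_{r=s}^{u-2}a_r[\![\ell_{r+1}-\ell_r]\!].$$

*Proof.* By (2.1), we may replace $B_{\theta_r}-\bar B$ by $H_{\theta_r}-H_{\theta_{r+1}}$ under the expectation. The sum then becomes the expectation of

$$a_sH_{\theta_s}\cdot\ell_s-a_{u-1}H_{\theta_u}\cdot\ell_{u-1}+\sum_{r=s}^{u-2}H_{\theta_{r+1}}\cdot\big((a_{r+1}-a_r)\ell_{r+1}+a_r(\ell_{r+1}-\ell_r)\big).$$

Use $E|H_{\theta_r}\cdot\ell|\le K[\![\ell]\!]$ and the monotonicity of the steps. ∎

We prove Theorem 3.1 for random and vector-valued states, which will be needed later. If the components $x^j$ of $X$ are random elements of a Euclidean space, set $\|X\|=\max_j(E|x^j|^2)^{1/2}$. A deterministic stochastic matrix does not increase this norm.

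PROPOSITION 4.2. *There are absolute constants $\eta_0\in(0,1]$ and $C$ such that, if $X_s$ is $\mathcal F_s$-measurable, $\|X_s\|<\infty$, and $\eta_{t,s}\le\eta_0$, then*

$$\|(\Psi_{t,s}-\bar\Psi_{t,s})X_s\|^2\le C\eta_{t,s}\|X_s\|^2.$$

*Proof.* Write $\eta=\eta_{t,s}$, $X_r=\Psi_{r,s}X_s$, and $d_r(j,k)=x_r^k-x_r^j$. Fix an agent $i$.

*Step* 1. We construct weights that see only the part of the network relevant to agent $i$. The matrix $\bar P=I+\bar B$ is stochastic. For $s\le r\le t$, define the deterministic probability row vectors

$$\mu_r=e_i^\top\bar\Psi_{t,r},\qquad \nu_r=\sum_{m\ge0}2^{-m-1}\mu_r\bar P^m.$$

Then $\mu_r=\mu_{r+1}(I+a_r\bar B)$, $\nu_r=\nu_{r+1}(I+a_r\bar B)$, and $2\nu_r=\mu_r+\nu_r\bar P$. These identities give

$$\mu_r\le2\nu_r,\qquad \nu_r\bar P\le2\nu_r,\qquad \nu_{r+1}\le2\nu_r, \tag{4.1}$$

$$|\nu_{r+1}(j)-\nu_r(j)|\le2a_r\nu_r(j),\qquad |\mu_{r+1}(j)-\mu_r(j)|\le8a_r\nu_r(j). \tag{4.2}$$

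The second inequality in (4.1) is the reason for passing from $\mu_r$ to $\nu_r$. It lets us move an estimate from an agent to its neighbors at a bounded cost.

Define

$$V_r=E\sum_j\nu_r(j)|x_r^j|^2,\qquad V=\max_{s\le r\le t}V_r,$$

$$\mathcal E_r=E\sum_{j\ne k}\nu_{r+1}(j)(B_{\theta_r}+\bar B)(j,k)\,|d_r(j,k)|^2.$$

For an array $f$, let $|f|_r^2=E\sum_{j\ne k}\nu_{r+1}(j)\bar B(j,k)|f(j,k)|^2$. If $f(j,k)$ equals $y^j$ or $y^k$, then (4.1) gives $|f|_r^2\le2E\sum_j\nu_{r+1}(j)|y^j|^2$. Also, by (A2),

$$|x_{r+1}^j-x_r^j|^2\le a_r^2\sum_{k\ne j}B_{\theta_r}(j,k)|d_r(j,k)|^2.$$

With $\bullet$ standing for either index $j$ or $k$, we obtain

$$|x_r^\bullet|_r+|x_{r+1}^\bullet|_r\le C\sqrt V,\qquad |d_r|_r\le\sqrt{\mathcal E_r},\qquad |x_{r+1}^\bullet-x_r^\bullet|_r\le Ca_r\sqrt{\mathcal E_r}. \tag{4.3}$$

*Step* 2. We bound the total energy. For a probability vector $(A_k)$,

$$\Big|\sum_kA_kx^k\Big|^2=\sum_kA_k|x^k|^2-\sum_{k<k'}A_kA_{k'}|x^k-x^{k'}|^2.$$

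Apply this to row $j$ of $I+a_rB_{\theta_r}$, whose diagonal entry is at least $1/2$. This yields

$$|x_{r+1}^j|^2\le|x_r^j|^2+a_r\sum_{k\ne j}B_{\theta_r}(j,k)\big(|x_r^k|^2-|x_r^j|^2-\tfrac12|d_r(j,k)|^2\big).$$

Let $\Phi(x,y)=|y|^2-|x|^2-\frac14|y-x|^2$ and $\ell_r(j,k)=\nu_{r+1}(j)\Phi(x_r^j,x_r^k)$. Sum the last inequality against $\nu_{r+1}$, and use the recursion for $\nu_r$ together with $\frac12B_{\theta_r}=\frac14(B_{\theta_r}+\bar B)+\frac14(B_{\theta_r}-\bar B)$. We get

$$V_{r+1}-V_r+\tfrac14a_r\mathcal E_r\le a_rE\,(B_{\theta_r}-\bar B)\cdot\ell_r.$$

The quadratic form $\Phi$ satisfies $|\Phi(z)-\Phi(z')|\le C|z-z'|(|z|+|z'|)$ and $|\Phi(x,y)|\le C|y-x|(|x|+|y|)$. Use the first bound for the change of the states in $\ell_{r+1}-\ell_r$, and the second for the change of the weights. By (4.1)–(4.3) and the Cauchy–Schwarz inequality,

$$[\![\ell_r]\!]\le CV,\qquad [\![\ell_{r+1}-\ell_r]\!]\le Ca_r\sqrt{V\mathcal E_r}.$$

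For $s<u\le t$, Lemma 4.1 now gives

$$V_u+\tfrac14\sum_{r=s}^{u-1}a_r\mathcal E_r\le V_s+CKa_sV+CK\sum_{r=s}^{u-1}a_r^2\sqrt{V\mathcal E_r}\le V_s+C\eta V+\tfrac18\sum_{r=s}^{u-1}a_r\mathcal E_r.$$

Choose $\eta_0$ so that $C\eta_0\le1/2$. Then

$$V\le2V_s,\qquad \sum_{r=s}^{t-1}a_r\mathcal E_r\le16V_s. \tag{4.4}$$

*Step* 3. Let $S_r=\mu_rX_r-\mu_sX_s$ and $\Sigma=\max_{s\le r\le t}E|S_r|^2$. Then $S_s=0$, and $S_t$ is the error at agent $i$. We have $S_{r+1}-S_r=a_rG_r$, where

$$G_r=\sum_{j\ne k}\mu_{r+1}(j)(B_{\theta_r}-\bar B)(j,k)\,d_r(j,k),\qquad E|G_r|^2\le4\mathcal E_r.$$

With $\ell_r'(j,k)=\mu_{r+1}(j)\langle S_r,d_r(j,k)\rangle$,

$$E|S_u|^2=\sum_{r=s}^{u-1}a_r^2E|G_r|^2+2\sum_{r=s}^{u-1}a_rE\,(B_{\theta_r}-\bar B)\cdot\ell_r'.$$

Suppressing the indices $j,k$, we have

$$\ell'_{r+1}-\ell'_r=\mu_{r+2}\langle S_{r+1},d_{r+1}-d_r\rangle+a_r\mu_{r+2}\langle G_r,d_r\rangle+(\mu_{r+2}-\mu_{r+1})\langle S_r,d_r\rangle.$$

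Hence (4.1)–(4.3) give $[\![\ell_r']\!]\le C\sqrt{\Sigma V}$ and $[\![\ell'_{r+1}-\ell'_r]\!]\le Ca_r(\sqrt{\Sigma\mathcal E_r}+\mathcal E_r)$. By (4.4),

$$K\sum_ra_r^2\sqrt{\mathcal E_r}\le\Big(K^2\sum_ra_r^3\Big)^{1/2}\Big(\sum_ra_r\mathcal E_r\Big)^{1/2}\le4\sqrt{\eta V_s},\qquad K\sum_ra_r^2\mathcal E_r\le16\eta V_s.$$

Since $Ka_s\le\sqrt\eta$, Lemma 4.1 yields $\Sigma\le C\eta V_s+C\sqrt{\eta V_s\Sigma}$. Therefore $\Sigma\le C\eta V_s\le C\eta\|X_s\|^2$. ∎

*Proof of Theorem* 3.1. If $\eta_{t,s}\le\eta_0$, apply Proposition 4.2. Otherwise, use the fact that the left-hand side of (3.1) is at most $4$. ∎

## 5. The universal network.

Assume (A1)–(A2). In this section, constants may depend on $(p_{lm})$. Since the initial distribution is arbitrary, we may take $s=0$.

For a word $w=w_1\cdots w_k$ in the letters $1,\dots,N$, write $|w|=k$ and $\pi(w)=\pi_{w_1}\cdots\pi_{w_k}$. For $h\in\mathbb R^N$ and a function $\phi$ on words, define $(h\otimes\phi)(lw)=h_l\phi(w)$, with value zero at the empty word. Put $S\phi=\pi\otimes\phi$. Let $Q_0=\bar Q_0$ be the unit mass at the empty word, and set

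$$Q_{r+1}=(1-a_r)Q_r+a_re_{\theta_r}\otimes Q_r,\qquad \bar Q_{r+1}=(1-a_r)\bar Q_r+a_rS\bar Q_r.$$

Given the switching path, $Q_t$ is the law of the word obtained from $\theta_{t-1}\cdots\theta_0$ by keeping each letter $\theta_r$ independently with probability $a_r$.

With $P_l=I+B_l$ and $P_w=P_{w_1}\cdots P_{w_k}$, we have $\Psi_{t,0}=\sum_wQ_t(w)P_w$ and $\bar\Psi_{t,0}=\sum_w\bar Q_t(w)P_w$. It follows that

$$\Delta_{t,0}=\sum_w|Q_t(w)-\bar Q_t(w)|. \tag{5.1}$$

Indeed, the upper bound holds because $\|P_w\|_\infty=1$. For equality, take as agents the words of length at most $t$. Let row $w$ of $P_l$ be the unit mass at $wl$ if $|w|<t$, and at $w$ otherwise. In this *universal network*, the rows of $\Psi_{t,0}$ and $\bar\Psi_{t,0}$ at the empty word are $Q_t$ and $\bar Q_t$.

We estimate (5.1) in Hilbert norms that follow the typical word length. Define

$$\omega(u,k)=\sqrt{1+u}+\frac{(k-u)^2}{\sqrt{1+u}},\qquad \|\phi\|_r^2=\sum_w\omega(\tau_r,|w|)\frac{\phi(w)^2}{\pi(w)}.$$

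LEMMA 5.1. *Let $u,v\ge0$, and let $j,k\ge0$ be integers.*

(i) *$\omega(u+v,j+k)\le2\omega(u,j)+2\omega(v,k)$. Changing an argument by at most one changes $\omega$ by a bounded factor.*

(ii) *$\sum_k1/\omega(u,k)\le C$ and $\int_0^\infty du/\omega(u,k)\le C$.*

(iii) *If $p$ is the law of a finite sum of independent Bernoulli variables with means at most $1/2$ and total mean $u$, then $p(j)\omega(u,j)\le C$.*

*Proof.* See Appendix A. ∎

By (i), the norms $\|\cdot\|_r$ and $\|\cdot\|_{r+1}$ are uniformly equivalent, and $\|h\otimes\phi\|_r\le C|h|\,\|\phi\|_r$. By (ii) and the Cauchy–Schwarz inequality,

$$\Delta_{t,0}\le C\|Q_t-\bar Q_t\|_t. \tag{5.2}$$

Fix $t$ and write

$$U_r=\prod_{q=r}^{t-1}\big((1-a_q)I+a_qS\big)=\sum_jp_r(j)S^j.$$

Here $p_r$ is the law of the number of letters kept at times $r,\dots,t-1$. Call a finitely supported $\phi$ *centered* if it vanishes at the empty word and $\sum_l\phi(lw)=0$ for every $w$.

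LEMMA 5.2. *Let $\kappa_r=(1+\tau_r)^{-1/2}+(1+\tau_{t,r})^{-1/2}$. For centered $\phi,\phi_0,\dots,\phi_{t-1}$,*

$$\|U_r\phi\|_t^2\le C\kappa_r\|\phi\|_r^2,\qquad \Big\|\sum_{r<t}a_rU_{r+1}\phi_r\Big\|_t^2\le C\sum_{r<t}a_r\|\phi_r\|_r^2.$$

*Proof.* If $\phi$ is centered and $j<j'$, then $S^j\phi$ is orthogonal to every $S^{j'}\phi'$, as one sees by summing over the $(j+1)$th letter. Thus, for centered $\psi_j$,

$$\Big\|\sum_jS^j\psi_j\Big\|_t^2=\sum_{j,w}\omega(\tau_t,j+|w|)\frac{\psi_j(w)^2}{\pi(w)}. \tag{5.3}$$

Lemma 5.1(i) and (iii) give

$$p_r(j)\frac{\omega(\tau_t,j+k)}{\omega(\tau_r,k)}\le C\Big(p_r(j)+\frac1{\omega(\tau_r,k)}\Big)\le C\kappa_r. \tag{5.4}$$

The first assertion follows from (5.3), (5.4), and $\sum_jp_r(j)=1$.

For the second, $a_rp_{r+1}(j)$ is the probability that letter $r$ and exactly $j$ later letters are kept. These events are disjoint, so $\sum_ra_rp_{r+1}(j)\le1$. Lemma 5.1(i) and (ii) give $\sum_ra_r/\omega(\tau_{r+1},k)\le C$. By (5.4),

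$$\sum_{r<t}a_rp_{r+1}(j)\frac{\omega(\tau_t,j+k)}{\omega(\tau_{r+1},k)}\le C.$$

For $|w|=k$, the Cauchy–Schwarz inequality therefore yields

$$\omega(\tau_t,j+k)\Big(\sum_ra_rp_{r+1}(j)\phi_r(w)\Big)^2\le C\sum_ra_rp_{r+1}(j)\,\omega(\tau_{r+1},k)\,\phi_r(w)^2.$$

Divide by $\pi(w)$, sum over $j$ and $w$, and use (5.3). ∎

*Proof of Theorem* 3.2. Write $\zeta=\zeta_{t,0}$ with $t\ge1$. Since $\Delta_{t,0}\le2$, we may assume that $\zeta$ is below a small constant.

*Step* 1. Let $\Pi$ be the matrix with all rows equal to $\pi$, and let $g_l$ be the $l$th row of $(I-(p_{lm})+\Pi)^{-1}-\Pi$. Its entries sum to zero, and $g_l-\sum_mp_{lm}g_m=e_l-\pi$. Put $h_r=g_{\theta_r}$ and $m_{r+1}=h_{r+1}-E[h_{r+1}\mid\mathcal F_r]$. Then

$$e_{\theta_r}-\pi=m_{r+1}+h_r-h_{r+1}.$$

Variation of constants gives $Q_t-\bar Q_t=\sum_{r<t}a_rU_{r+1}((e_{\theta_r}-\pi)\otimes Q_r)$. Set $F_r=U_r(h_r\otimes Q_r)$. Using $U_{r+1}-U_r=a_r(I-S)U_{r+1}$ and the recursion for $Q_r$, we obtain

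$$\begin{aligned}Q_t-\bar Q_t={}&\sum_{r<t}a_rU_{r+1}(m_{r+1}\otimes Q_r)+\sum_{r<t}a_r(F_r-F_{r+1})\\&+(I-S)\sum_{r<t}a_r^2U_{r+1}(h_r\otimes Q_r)\\&+\sum_{r<t}a_r^2U_{r+1}\big(h_{r+1}\otimes(e_{\theta_r}\otimes Q_r-Q_r)\big).\end{aligned}$$

Every function to which an operator $U_r$ is applied here is centered.

Let $M=\max_{r\le t}E\|Q_r\|_r^2$. The terms of the first sum are martingale differences. The second sum is a combination of $F_0,\dots,F_t$ whose coefficients have total absolute value $2a_0$. Apply the first estimate of Lemma 5.2 to these two sums, and the second estimate to the remaining two. This gives

$$E\|Q_t-\bar Q_t\|_t^2\le CM\Big(\sum_{r<t}a_r^2\kappa_{r+1}+a_0^2+\sum_{r<t}a_r^3\Big). \tag{5.5}$$

*Step* 2. Define the nonincreasing function

$$\alpha(u)=a_r\quad\text{for }\tau_r\le u<\tau_{r+1}, \tag{5.6}$$

extended by zero if $\sum a_r<\infty$. By the rearrangement inequality,

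$$\int_0^{\tau_t}\frac{\alpha(u)\,du}{\sqrt{1+\tau_t-u}}\le\int_0^{\tau_t}\frac{\alpha(u)\,du}{\sqrt{1+u}}\le\zeta.$$

Hence $\sum_{r<t}a_r^2\kappa_{r+1}\le C\zeta$. Clearly $a_0^2\le\zeta$. For $r<t$, monotonicity gives $a_r\tau_r/\sqrt{1+\tau_r}\le\zeta$. Thus $a_r\sqrt{1+\tau_r}\le1+\zeta$, and $\sum_{r<t}a_r^3\le\zeta(1+\zeta)$.

The right-hand side of (5.5) is therefore at most $CM\zeta$. The same bound holds at every earlier horizon. Lemma 5.1(iii) gives $\|\bar Q_t\|_t^2=\sum_k\omega(\tau_t,k)p_0(k)^2\le C$, also at every horizon. Hence $M\le C+CM\zeta$, and $M\le C$ for small $\zeta$. Now (5.2) and (5.5) finish the proof. ∎

*Remark* 3. The upper bound in (5.1) uses only $\|P_w\|\le1$. Theorem 3.2 therefore holds in operator norm whenever the operators $I+B_l$ are linear contractions of a Banach space, with no condition on that space.

## 6. Convergence rate.

We first show that below the critical step size, the switched network inherits the contraction of its average.

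*Proof of Theorem* 3.4. *Step* 1. We have $\bar\Psi_{t,s}=E\bar P^J$ and $e^{\tau_{t,s}\bar B}=E\bar P^{J'}$. Here $J$ is a sum of independent Bernoulli variables with means $a_s,\dots,a_{t-1}$, and $J'$ is Poisson with the same mean. By [4, Theorem 1], the total variation distance between their laws is at most $\sum a_r^2/\sum a_r\le a_s$. If $c\le1/16$, it follows that

$$\delta(\bar\Psi_{t,s})\le\tfrac18+2a_s\le\tfrac14\qquad\text{whenever }\tau_{t,s}\ge T.$$

*Step* 2. Let $Y_t=\Psi_{t,s}Y_s$, where $Y_s$ is $\mathcal F_s$-measurable and square integrable. Choose $s=s_0<s_1<\cdots$ with $T\le\tau_{s_{m+1},s_m}\le2T$. Let $R_m$ be the diameter in $L^2$ of the set of components of $Y_{s_m}$.

For $s_m\le t\le s_{m+1}$, we have $\eta_{t,s_m}\le c+2c^2$. Subtract the first component of $Y_{s_m}$ from all components and apply Proposition 4.2. For small $c$,

$$\|Y_t-\bar\Psi_{t,s_m}Y_{s_m}\|\le R_m/8.$$

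A deterministic stochastic matrix $M$ multiplies this diameter by at most $\delta(M)$, as one sees by removing the common part of two rows. Hence $R_{m+1}\le R_m/2$. Moreover, every component of $Y_t$ is within $2R_m$ of every component of $Y_{s_m}$. All components thus have a common $L^2$ limit $y$. Since $m\ge\tau_{t,s}/(2T)-1$,

$$E|[Y_t]_i-y|^2\le C2^{-\tau_{t,s}/T}\|Y_s\|^2,\qquad Ey^2\le C\|Y_s\|^2. \tag{6.1}$$

*Step* 3. Let $\mathcal F_t$ be generated by $\theta_0,\dots,\theta_t$ and the entire noise sequence. Write

$$X_t=\Psi_{t,0}X_0+\sum_{s<t}a_s\Psi_{t,s+1}D_{\theta_s}W_s. \tag{6.2}$$

Apply (6.1) to $X_0$ and to each $D_{\theta_s}W_s$, and call the limits $y$ and $y_s$. Given the switching path, the noise terms are independent and centered. Distinct terms of (6.2) are therefore orthogonal, even at different values of $t$, and this passes to their limits. Set $x^*=y+\sum_sa_sy_s$ and add the estimates (6.1). ∎

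Above the critical step size, outages can produce a drift that is absent from $\bar B$.

*Proof of Theorem* 3.5. *Step* 1. Let $\theta_t\in\{-1,1\}$ be stationary and change sign with probability $1/K$. Put

$$\rho=1-\frac2K,\qquad q=\frac a4,\qquad \kappa=\frac{q\rho}{1-\rho},\qquad \beta=\frac\kappa{1+4\kappa}.$$

Then $\rho\ge1/2$, $\kappa\le1/8$, $\beta\le1/12$, $\kappa\le3\beta/2$, and $Ka/24\le\beta\le Ka/8$.

Fix $\lambda\in[0,\beta/2]$ and place agents at $-L,\dots,L$. Each agent gives weight $1/4$ to each adjacent agent farther from $0$. Agent $i\ne0$ gives weight $\frac14(1+\lambda)(1+(-1)^i\theta_t)$ to the adjacent agent nearer to $0$. Then (A2)–(A3) hold, and $K$ is a burst length by Proposition 2.2(ii). Take $x_0^i=\operatorname{sign}(i)$.

Let $Z_0=L$, and let $Z_{r+1}$ be drawn from row $Z_r$ of $I+aB_{\theta_r}$. Let $\varpi_t$ be the probability that $Z$ visits $0$ by time $t$. The switching chain is reversible, so $Ex_t^L=E\operatorname{sign}(Z_t)$. By reflection symmetry,

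$$E(x_t^L-x_t^{-L})=2(1-\varpi_t).$$

It suffices to show that $\varpi_t\le1/2$.

*Step* 2. Put $v_r=(-1)^{Z_r}\theta_r$. From $(z,v)$ with $z\ge1$, the walk moves up with probability $q1_{\{z<L\}}$ and down with probability $q(1+\lambda)(1+v)$. The next value of $v$ has mean $\rho v$ if the walk stays, and $-\rho v$ if it moves. Let $\mathcal Lf$ denote the expected one-step increment of $f(Z,v)$, and consider

$$f(z,v)=(1+\beta)^{L-z}(1+\beta^2v/\rho).$$

Since $\beta^2/\kappa=\beta-4\beta^2$,

$$\begin{aligned}\frac{\mathcal Lf(z,v)}{q(1+\beta)^{L-z}}={}&-(\beta-4\beta^2)v+1_{\{z<L\}}\Big[\frac{1-\beta^2v}{1+\beta}-1-\beta^2v\Big]\\&+(1+\lambda)(1+v)\big[(1+\beta)(1-\beta^2v)-1-\beta^2v\big].\end{aligned}$$

For $z<L$, this is at most $-\beta^2$ if $v=-1$, and at most $-\beta^2+2\lambda\beta\le0$ if $v=1$. The first bracket is always at least $-2\beta$. Hence $\mathcal Lf\le2q\beta1_{\{z=L\}}$.

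To cancel the boundary term, let $f_1(z,v)=z-(1+\lambda)\kappa v/\rho$. If $m\le4q$ denotes the probability of a move, then

$$\mathcal Lf_1=q1_{\{z<L\}}-q(1+\lambda)+2(1+\lambda)\kappa vm\le-q1_{\{z=L\}}+12q\kappa.$$

Thus $g=f+2\beta f_1$ satisfies $\mathcal Lg\le9a\beta^2$ for $z\ge1$. Also, $g(z,v)\ge\frac12(1+\beta)^{L-z}$ for $0\le z\le L$, and $g(L,v)\le2+2\beta L$. Stopping at the first visit to $0$ gives

$$\varpi_t\le2(2+2\beta L+9\beta^2at)\,e^{-\beta L/2}. \tag{6.3}$$

*Step* 3. For (ii), take $\lambda=0$ and $n=2L+1$. Then $\bar B$ is the stated path and $\beta L\asymp Kan$. The claim follows from (6.3).

For (i), take $\lambda=\beta/2$ and $L=\lfloor\beta T_0/64\rfloor$. Under the generator $\bar B$, the distance to $0$ has drift at most $-\lambda/4$ while it is positive. The mean time to reach $0$ is therefore at most $8L/\beta$. Run two copies independently until their distances to $0$ agree, then keep these distances equal, and merge the copies when they reach $0$. They merge by the time the outer copy reaches $0$. Hence $\delta(e^{T_0\bar B})\le8L/(\beta T_0)\le1/8$, and $T\le T_0$. Since $\beta L\asymp\beta^2T_0\asymp K^2a^2T_0$, the claim again follows from (6.3). ∎

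## 7. Application to noisy average consensus.

We now ask the agents to compute $x_{\rm av}=n^{-1}\sum_ix_0^i$, under one further assumption.

(A5) $\bar B$ is balanced, and its nonzero off-diagonal entries are at least $b$. The covariance matrix of $D_lW_t$ is at most $\sigma^2I$ for all $l,t$.

The individual modes need not be balanced. The noise condition follows from (A4) when the noises at different agents are uncorrelated. In this section, constants may depend on $K$, $b$, and $\sigma$.

THEOREM 7.1. *Fix $K\ge1$, $b\in(0,1/2]$, and $\sigma>0$. Let $n\ge2$ and $0<\varepsilon\le1/2$.*

(i) *There are steps, depending only on $n,\varepsilon,K,b,\sigma$ and satisfying* (A1), *$\sum a_t=\infty$, and $\sum a_t^2<\infty$, with the following property. Every network of burst length $K$ satisfying* (A2)–(A5) *has*

$$\max_iE|x_t^i-x_{\rm av}|^2\le\varepsilon\qquad\text{for all }t\ge Cn^3\varepsilon^{-1}\log^2(1/\varepsilon).$$

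(ii) *There is an instance in this class, on a fixed undirected path, for which no deterministic steps in $[0,1/2]$ achieve this accuracy at any time $t<cn^3\varepsilon^{-1}\log^2(1/\varepsilon)$.*

For (i), we must show that each agent spreads its weight over many sources of noise. We do this first for the averaged network, and then transfer the estimate.

LEMMA 7.2. *Assume* (A1)–(A3) *and* (A5), *and let $v_{t,s}=\max_i\sum_j(\bar\Psi_{t,s}(i,j)-1/n)^2$. Then $v_{t,s}\le C(1+\tau_{t,s})^{-1/2}$. If $\tau_{t,s}\ge n^2$, then $nv_{t,s}\le Ce^{-b\tau_{t,s}/(2n^2)}$.*

*Proof.* See Appendix A. ∎

LEMMA 7.3. *Under the same assumptions, if $\eta_{t,s}\le\eta_0$, then*

$$\max_iE\sum_j\Psi_{t,s}(i,j)^2\le C\big(n^{-1}+(1+\tau_{t,s})^{-1/2}+a_s\big).$$

*Proof.* Give agent $j$ the vector state $e_j$ at time $s$, and call the resulting noiseless trajectory $Y_r$. The quantity to be bounded is $\|Y_t\|^2$.

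Let $c_1$ be a small constant. If $a_s>c_1$, the claim is trivial. Otherwise, let $m_*\ge0$ be the largest integer with

$$2^{m_*}\le\min\{1+\tau_{t,s},\ n^2,\ (c_1/a_s)^2\}.$$

For $m\le m_*$, let $t_m\in[s,t]$ be the first time with $\tau_{t_m,s}\ge2^m-1$. Lemma 7.2 gives $\|\bar\Psi_{t_m,s}Y_s\|\le A2^{-m/4}$ for a constant $A$. Also, $\eta_{t_{m+1},t_m}\le\min\{\eta_0,\ C(a_s+a_s^22^m)\}$.

For $k\le m_*$, apply Proposition 4.2 to each term of the identity

$$Y_{t_k}-\bar\Psi_{t_k,s}Y_s=\sum_{m<k}\bar\Psi_{t_k,t_{m+1}}(\Psi_{t_{m+1},t_m}-\bar\Psi_{t_{m+1},t_m})Y_{t_m}.$$

This yields

$$\|Y_{t_k}\|\le A2^{-k/4}+C\sum_{m<k}(\sqrt{a_s}+a_s2^{m/2})\|Y_{t_m}\|.$$

Suppose $\|Y_{t_m}\|\le2A2^{-m/4}$ for all $m<k$. Since $a_s\le c_12^{-k/2}$, the last term is at most $CA(\sqrt{c_1}+c_1)2^{-k/4}$. For small $c_1$, the same bound therefore holds at $m=k$, and by induction at $m=m_*$. One more application of Proposition 4.2 gives $\|Y_t\|^2\le C\|Y_{t_{m_*}}\|^2\le C2^{-m_*/2}$. ∎

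*Proof of Theorem* 7.1. (i) Suppose $\eta_{t,0}\le\eta_0$ and $\tau_t\ge n^2$. In (6.2), estimate the first term by Theorem 3.1 and Lemma 7.2. Estimate the orthogonal noise terms by (A5) and Lemma 7.3. We obtain

$$E|x_t^i-x_{\rm av}|^2\le C\Big(e^{-b\tau_t/(2n^2)}+a_0+\sum_{s<t}a_s^3+\frac1n\sum_{s<t}a_s^2+\sum_{s<t}\frac{a_s^2}{\sqrt{1+\tau_{t,s+1}}}\Big).$$

Split the last sum according to whether $\tau_{t,s+1}\le n^2$. It is at most $Ca_0n+n^{-1}\sum_sa_s^2$.

Let $\Lambda=C_1\log(1/\varepsilon)\ge1$, $a=c_2\varepsilon/(n\Lambda)$, and $t_*=\lceil n^2\Lambda/a\rceil$. Take $a_t=a$ for $t\le t_*$, and $a_t=at_*/t$ afterwards. Then $\sum a_t=\infty$ and

$$an\le c_2\varepsilon,\qquad \sum_ta_t^2\le3a^2t_*\le6c_2\varepsilon n,\qquad \sum_ta_t^3\le6c_2^2\varepsilon^2.$$

For small $c_2$, we have $\eta_{t,0}\le\eta_0$ for all $t$. For $t\ge t_*$, the error is at most $Ce^{-b\Lambda/2}+Cc_2\varepsilon$. This is at most $\varepsilon$ when $C_1$ is large and $c_2$ is small. Finally, $t_*\le2n^3\Lambda^2/(c_2\varepsilon)$.

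(ii) Take the fixed undirected path with weights $b$, and noise with covariance $\sigma^2I$. Its generator has an eigenvalue $-\lambda$ with $0<\lambda\le\min\{1,5/n^2\}$. Let $X_0$ be a corresponding eigenvector with $\max_i|x_0^i|=1$. Then $x_{\rm av}=0$ and

$$\max_i|Ex_t^i|=\prod_{s<t}(1-\lambda a_s)\ge e^{-2\lambda\tau_t}.$$

Accuracy $\varepsilon$ thus forces $\tau_t\ge n^2\log(1/\varepsilon)/20$. It also forces the mean of the states to have variance at most $\varepsilon$, so that

$$\varepsilon\ge\frac{\sigma^2}n\sum_{s<t}a_s^2\ge\frac{\sigma^2\tau_t^2}{nt}.$$

Combining the two inequalities proves (ii). ∎

*Remark* 4. Since $\tau_t^2\le t\sum_sa_s^2$, a square summable sequence chosen independently of $n$ needs at least order $n^4$ iterations on the path. The lower bounds concern the algorithm (1.1). Protocols that use routing, such as that of [20], lie outside this class.

## 8. Concluding remarks.

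For nonincreasing steps, we have found the exact conditions under which Markovian networks can be replaced by their averages, uniformly in their size. The exponent $1/3$ arises twice: from correlation in time in Theorem 3.3(i), and from the fluctuations of a single switching path in Theorem 3.3(ii). In these estimates, square summability serves only to control the measurement noise.

Three questions are not settled here. We have no upper bound matching Theorem 3.5 above the critical step size. The constant in Theorem 3.2 depends on the whole chain, and we do not know whether a version depending only on $K$ holds for a single row of a given network. Random steps driven by local counters, as in the token model of [11], are not covered.

## Appendix A.

*Proof of Lemma* 5.1. Part (i) follows directly from the definition and $(x+y)^2\le2x^2+2y^2$.

For (ii), write $1/\omega(u,k)=\sqrt{1+u}/(1+u+(k-u)^2)$. Comparison with an integral bounds the sum over $k$. For $u\le2k+1$, this expression is at most $C\sqrt{1+k}/(1+k+(k-u)^2)$. For $u>2k+1$, it is at most $4(1+u)^{-3/2}$. Both functions have bounded integrals in $u$.

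For (iii), let $\varphi_r$ be the characteristic function of a centered Bernoulli variable with parameter $a_r\le1/2$. On the interval of Fourier inversion centered at zero,

$$|\varphi_r(x)|\le e^{-ca_rx^2},\qquad |\varphi_r'(x)|\le a_r|x|,\qquad |\varphi_r''(x)|\le a_r.$$

The product $\varphi=\prod_r\varphi_r$ therefore satisfies $|\varphi(x)|\le e^{-cux^2}$ and $|\varphi''(x)|\le C(u+u^2x^2)e^{-cux^2}$. Inverting $\varphi$ and $\varphi''$ gives $p(j)\le C(1+u)^{-1/2}$ and $(j-u)^2p(j)\le C(1+u)^{1/2}$. ∎

*Proof of Lemma* 7.2. For a probability row vector $\mu$, put

$$v=|\mu|^2-\frac1n,\qquad \mathcal D=\frac12\sum_{j\ne k}\bar B(j,k)(\mu_j-\mu_k)^2.$$

Balance and (A2) give $\langle\mu\bar B,\mu\rangle=-\mathcal D$ and $|\mu\bar B|^2\le2\mathcal D$. For $a\le1/2$, replacing $\mu$ by $\mu(I+a\bar B)$ thus decreases $v$ by at least $a\mathcal D$.

Suppose $v>0$, and let $m=\max_j\mu_j-1/n\ge v$. The set $\{j:\mu_j>1/n+m/2\}$ is a proper subset with at most $2/m$ elements. Ignoring directions, a path of at most $2/m$ edges joins a maximizer to its complement. The Cauchy–Schwarz inequality along this path gives $\mathcal D\ge bm^3/16\ge bv^3/16$. A path from a maximizer to a minimizer similarly gives $\mathcal D\ge bv/(2n^2)$.

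Each step therefore increases $v^{-2}$ by at least $ab/8$, and multiplies $v$ by at most $e^{-ab/(2n^2)}$. The factors of $\bar\Psi_{t,s}$ commute, so we may apply them to $e_i^\top$ in order of time. The first estimate gives $v_{t,s}\le(1+b\tau_{t,s}/8)^{-1/2}$. For the second assertion, use this bound until the steps sum to $n^2$, and use the exponential estimate afterwards. ∎

## Appendix B.

*Proof of Theorem* 3.3. Let $\alpha$ be defined by (5.6).

*Step* 1 (*sufficiency*). Convergence of either series implies $a_t\to0$. Sufficiency in (i) follows from Theorem 3.1 and Proposition 2.2(i). For (ii),

$$\sup_t\zeta_{t,s}\le C\int_0^\infty\frac{\min\{a_s,\alpha(u)\}}{\sqrt{1+u}}\,du\longrightarrow0$$

by dominated convergence, and Theorem 3.2 applies.

For necessity we may take $s=0$, since both divergence conditions survive a shift of time. Each of them implies $\sum a_t=\infty$. Let $\xi_r$ be independent Bernoulli variables with means $a_r$, independent of the chain. Let $N_t=\sum_{r<t}\xi_r$, and let $t_1<t_2<\cdots$ be the times with $\xi_r=1$. Use the letters $\pm1$ and consider the word $y_{N_t}\cdots y_1$ in two models:

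- In the *switched model*, $y_j=\theta_{t_j}$. Given the switching path, the word has law $Q_t$.
- In the *averaged model*, the $y_j$ are independent fair signs, independent of everything else. The word has law $\bar Q_t$.

*Step* 2 (*necessity in* (i)). Let the chain be stationary and change sign with probability $1/4$. Put $z_j=y_jy_{j+1}$ and $c_j=\alpha(2j)$. Since $\int\alpha^2=\sum a_t^3=\infty$, we have $\sum c_j^2=\infty$.

In the switched model, the conditional mean of $z_j$ given $t_1,\dots,t_j,y_1,\dots,y_j$ is

$$m_j=E\big[2^{-(t_{j+1}-t_j)}\mid t_j\big]\ge a_{t_j+1}/2.$$

By the strong law, $\tau_{t_j+1}/j\to1$. Hence, almost surely, $m_j\ge c_j/2$ for all large $j$. The martingale strong law gives

$$\sum_{j<k}c_j(z_j-m_j)\Big/\sum_{j<k}c_j^2\longrightarrow0.$$

The statistic $\sum_{j<N_t}c_jz_j/\sum_{j<N_t}c_j^2$ is a function of the word. Its lower limit is at least $1/2$ in the switched model, and it tends to zero in the averaged model. Therefore $\sum_w|EQ_t(w)-\bar Q_t(w)|\to2$.

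On the universal network, give agent $w$ the initial state $\operatorname{sign}(EQ_t(w)-\bar Q_t(w))$. Jensen's inequality at the empty word shows that $\Gamma_{t,0}\to4$.

*Step* 3 (*necessity in* (ii)). Let the $\theta_r$ be independent fair signs, and suppose $\zeta=\zeta_{t,0}\to\infty$. Fix $R\ge1$ and define

$$c_{rj}=\frac{1_{\{|j-1-\tau_r|\le R\sqrt{1+\tau_r}\}}}{\sqrt{1+\tau_r}},\qquad F=\sum_{r<t}\sum_{j\le N_t}a_rc_{rj}\theta_ry_j.$$

Then $\sum_{r<t}\sum_ja_r^2c_{rj}^2\le3R\zeta$. In the averaged model, $EF^2\le3R\zeta$, and so $P(F\ge\zeta/2)\to0$.

In the switched model, given $\{\xi_r\}$, the variable $F$ is a quadratic form in independent signs. Its conditional variance is at most $6R\zeta$, and its conditional mean is

$$F_0=\sum_{r<t}\xi_ra_rc_{r,N_r+1}.$$

Let $F_1=\sum_{r<t}\xi_ra_r/\sqrt{1+\tau_r}\ge F_0$. It has mean $\zeta$ and variance at most $\zeta$. The variable $N_r$ is independent of $\xi_r$, with mean $\tau_r$ and variance at most $\tau_r$. Chebyshev's inequality therefore gives $E(F_1-F_0)\le\zeta/R^2$. It follows that

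$$\limsup_{t\to\infty}P(F<\zeta/2)\le4/R^2.$$

The statistic $F$ is a function of the switching path and the word, and $R$ is arbitrary. The total variation distance between the joint laws of this pair in the two models thus tends to one. By (5.1), this distance equals $\frac12E\Delta_{t,0}$. Hence $E\Delta_{t,0}^2\to4$. ∎
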